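\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\states}{\mathcal{S}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\feats}{\mathcal{F}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}

\title{Policy Search By Tightening Distributionally Robust Bounds:\\
A Doeblin Condition on One Policy Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust approximate dynamic programming scores a policy by the worst case over a superset of its occupancy frequencies. Its loss depends on the features that define the superset. We show that a simulator and a sampling distribution $\mu$ suffice to generate features that make this error arbitrarily small. For any Markov decision process and any finite policy class $\Pi$, our method matches, to within $\eps$, every policy in $\Pi$ whose occupancy frequency is at most $C\mu$ and whose own transitions have mass at most $\lambda<1$ in excess of $C\mu$. The latter requirement is Doeblin's condition. The usual concentration coefficient is the case $\lambda=0$, imposed on all policies. For every fixed $\lambda$ and number of actions $A$, the number of simulator calls is polynomial in $C$, the horizon, $1/\eps$ and $\log|\Pi|$, and does not depend on the number of states. The degree of the polynomial is $\Theta(\log A/\log(1/\lambda))$ for $1/A\le\lambda\le 1-1/A$, with a matching lower bound. In contrast, a two-step concentration coefficient does not rule out a cost exponential in the horizon.
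\end{abstract}

\section{Introduction}

Guarantees for approximate dynamic programming (ADP) in large Markov decision processes (MDPs) usually rest on two assumptions. One says that the samples cover the relevant states. The other says that the given features can represent the relevant value functions. The second assumption is hard to check, and the error that it leaves does not shrink with more samples. It is therefore natural to ask when coverage is enough to find the best policy in a given class.

Distributionally robust ADP (DRADP) of \citet{Petrik2012} suggests an approach. It replaces the occupancy frequency of each policy by a \emph{superset}, made of the frequencies that satisfy the flow equations when tested against the features, and maximizes the worst-case return over this set. That work has two aims: to evaluate all policies from one small sample, and to incur an error that depends on a single good policy. Its weighted-norm bound, however, depends on the features. It also requires the concentration coefficient of \citet{Munos2003}, $P(s,a,\cdot)\le C\mu$, to hold for every state and action. This condition typically fails when any transition has a deterministic component.

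This paper achieves both aims when a simulator is available. We assume no features and no global property of the MDP. We compete with each policy $\pi$ in a class $\Pi$ whose occupancy frequency satisfies $d_\pi\le C\mu$ and for which
\[
P(s,\pi(s),E)\le C\mu(E)+\lambda
\qquad\text{for all sets $E$ and all states $s$ that $\pi$ visits.}
\]
With $\lambda=0.99$, for example, the policy may move deterministically 99\% of the time. With $A$ actions, horizon $H=1/(1-\gamma)$ and $1/A\le\lambda<1$, the method loses at most $\eps$ against all such policies, with probability $1-\delta$, using
\[
\Bigl(\frac{CAH}{\eps}\Bigr)^{O\left(\frac{\log(A/(1-\lambda))}{\log(1/\lambda)}\right)}\log^2\frac{|\Pi|}{\delta}
\]
simulator calls in expectation (Theorem~\ref{thm:main}). It also estimates the returns of all these policies at once. An exponent of order $\log A/\log(1/\lambda)$ is necessary, and the condition cannot be relaxed from one step to two (Theorem~\ref{thm:lower}).

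Classical methods for searching a policy class need either exponentially many samples or additional structure. Trajectory trees evaluate all policies at a cost exponential in $H$ \citep{Kearns1999}. Conservative policy iteration and policy search by dynamic programming use a sampling distribution, but their global guarantees require $\Pi$ to be nearly closed under policy improvement \citep{Kakade2002,Bagnell2003}. Random grids require transition densities to be evaluated \citep{Rust1997}, and PEGASUS requires control of the simulator's random numbers \citep{Ng2000}. Value-based methods require a class that contains the optimal value function \citep{Xie2021,Mhammedi2024}.

The closest work is that of \citet{Krishnamurthy2025}, who introduced the access model that we use under the name \emph{hybrid resets}. They prove a polynomial bound for episodic Block MDPs, which have few latent states, when the concentration coefficient is bounded for all state--action pairs. They also show that neither the simulator nor the sampling distribution suffices alone; see \citet{Li2026} for further limits on the latter. We borrow their idea of describing sampled states by rollouts of a few test policies. Our result needs no latent states, constrains only the policy that we compete with, and constrains only a fraction of its transition mass.

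The last of these extensions is the main difficulty. When $\lambda>0$, the value functions of $\Pi$ need not lie near any low-dimensional subspace. The smooth part of a transition can still be predicted from the values of earlier policies, but the rough part leaves a residual of relative size $\lambda$, and the simulator does not reveal which part produced a sample. We apply the prediction recursively to its own residuals, to logarithmic depth. Evaluating every level of this recursion accurately would have superpolynomial cost. Instead, we define each feature as the mean of a sampler whose noise is absorbed into the next residual, so that each level multiplies the cost by a constant.

Section~\ref{sec:framework} fixes the notation and the assumption. Section~\ref{sec:features} constructs the features, and Section~\ref{sec:error} bounds their approximation error. Section~\ref{sec:sampled} uses them in sampled robust bounds and proves the main theorem. Section~\ref{sec:lower} proves the lower bounds.

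Unlike DRADP, our method collects its samples adaptively. We count simulator calls only. The method solves linear programs for each policy in $\Pi$, and we make no claim that it is computationally efficient for large classes.

\section{Framework and Notation}\label{sec:framework}

This section defines the MDP, the simulator, and the policies that we compete with. Functions and distributions on finite sets are treated as vectors, and $[\cdot]_+$ is the positive part.

An MDP has a finite state set $\states$, a set $\actions$ of $A\ge2$ actions, transition probabilities $P(s,a,s')$, rewards $r(s,a)\in[0,1]$, an initial distribution $\alpha$ and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. A policy is a map $\pi:\states\to\actions$, and $\Pi$ is a given finite set of policies. The transition matrices of a policy and of an action are $P_\pi$ and $P_a$. For a function $g$ on $\states\times\actions$, let $g|_\pi(s)=g(s,\pi(s))$.

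We normalize values to lie in $[0,1]$. The value function, occupancy frequency and return of $\pi$ are
\[
v_\pi=(1-\gamma)\sum_{l\ge0}\gamma^lP_\pi^l\,r|_\pi,\qquad
d_\pi\tr=(1-\gamma)\sum_{l\ge0}\gamma^l\alpha\tr P_\pi^l,\qquad
\rho(\pi)=\alpha\tr v_\pi=d_\pi\tr r|_\pi .
\]
They satisfy the Bellman equation and, for every $f\in\Real^\states$, the flow equation:
\begin{equation}\label{eq:basic}
v_\pi-\gamma P_\pi v_\pi=(1-\gamma)\,r|_\pi,\qquad
d_\pi\tr(f-\gamma P_\pi f)=(1-\gamma)\,\alpha\tr f .
\end{equation}

Fix a distribution $\mu$ on $\states$. A \emph{simulator call} returns a state drawn from $\alpha$, or a state drawn from $\mu$, or, for a previously returned state $s$ and an action $a$, the reward $r(s,a)$ and a state drawn from $P(s,a,\cdot)$. Every call uses fresh randomness. No probabilities can be evaluated.

\begin{defn}\label{def:regular}
Let $C\ge1$ and $0\le\lambda<1$. A pair $(s,a)$ is \emph{regular} if
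\[
\sum_{s'\in\states}\bigl[P(s,a,s')-C\mu(s')\bigr]_+\le\lambda .
\]
A policy $\pi$ is \emph{$(C,\lambda)$-regular} if $d_\pi\le C\mu$ and $(s,\pi(s))$ is regular whenever $d_\pi(s)>0$.
\end{defn}

The inequality $d_\pi\le C\mu$ is the coverage condition of \citet{Kakade2002}. Regularity of a pair is equivalent to $P(s,a,E)\le C\mu(E)+\lambda$ for all $E\subseteq\states$, a quantitative one-step form of Doeblin's condition \citep[Chapter V]{Doob1953}. It does not imply that the chain mixes: the smooth part $\min\{P(s,a,\cdot),C\mu\}$ depends on $(s,a)$ and can carry information indefinitely. Since regularity is preserved when $\lambda$ increases, we assume from now on that $\lambda\ge1/A$.

\section{Feature Generation}\label{sec:features}

This section builds features from a sequence of policies. The construction is valid in every MDP. Regularity enters only in Lemma~\ref{lem:alarm}.

Fix $C$, $\lambda$ and an accuracy $\eps\in(0,1/2]$. Let $\theta=\lambda^{1/3}$. Let $p$ be the smallest even integer with $\theta^p\le1/A$, and let $k$ be the smallest integer with $\theta^k\le\eps/(64CAH)$. Set
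\begin{equation}\label{eq:parameters}
\zeta=\frac{\theta^2-\theta^3}{9},\qquad
T=\Bigl\lceil\max\bigl\{pC\zeta^{-p},\ 3kA^k\theta^{-k}\bigr\}\Bigr\rceil^4,\qquad
\eta=T^{-3/4},\qquad b=\frac{A}{1-\lambda}.
\end{equation}
Here $k$ is the depth of the recursion and $T$ bounds the number of policies used. Because $\lambda\ge1/A$, we have $p\ge4$ and $\theta^{-p}\le A^2$. Also $1/\zeta\le27b$, $p\le\min\{4b,k+1\}$ and $CAH/\eps\le\theta^{-k}\le b^k$. Hence $T=b^{O(k)}$. Constants in $O(\cdot)$ are absolute throughout.

For a vector $y$ with at most $T$ coordinates, and for a random vector $Y$, define
\[
\|y\|=\Bigl(\frac1T\sum_t y_t^p\Bigr)^{1/p},\qquad \|Y\|_*=\bigl(\E\|Y\|^p\bigr)^{1/p}.
\]
The vector of the first $t$ coordinates of $y$ is $y_{\le t}$.

Call a symmetric matrix $K$ \emph{admissible} if it is positive semidefinite and its diagonal entries are at most $3\sqrt T$. Let $K_{\le t}$ be its leading $t\times t$ block, and define an ellipsoid and the distance to it:
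\[
\mathcal E_t=\bigl\{y'\in\Real^t:(c\tr y')^2\le C\,c\tr K_{\le t}\,c\ \text{ for all }c\in\Real^t\bigr\},\qquad
D_t(y)=\min_{y'\in\mathcal E_t}\|y_{\le t}-y'\| .
\]
The function $D_t$ is $1$-Lipschitz. It is nondecreasing in $t$, because deleting the last coordinate maps $\mathcal E_{t+1}$ into $\mathcal E_t$. Finally, fix a smooth nonincreasing function $\psi:[0,1]\to[0,1]$ that equals $1$ on $[0,1/3]$ and $0$ on $[2/3,1]$.

\begin{defn}\label{def:samplers}
Let $\pi_1,\dots,\pi_n$ be policies, $n\le T$, and let $K^0,\dots,K^{k-1}$ be admissible $n\times n$ matrices. We define random vectors $X^i(s)\in\Real^n$ for $0\le i\le k$. The coordinate $X^0_t(s)$ is the reward that $\pi_t$, started from $s$, receives at a random time that equals $l$ with probability $(1-\gamma)\gamma^l$. Given $X^i$, perform the following steps for a pair $(s,a)$, with $K=K^i$.
\begin{enumerate}
\item \emph{Average.} Draw $\lceil4p/\zeta^2\rceil$ states $s'$ from $P(s,a,\cdot)$, draw $X^i(s')$ independently at each, and let $Y$ be the average.
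\item \emph{Predict.} For $t=1,\dots,n$, define $Z_t$ and $W_t$ by
\begin{equation}\label{eq:predict}
W_t=Z_t^{p-1},\qquad Y_t=Z_t+\frac\eta2K_{tt}W_t+\eta\sum_{j<t}K_{tj}W_j .
\end{equation}
There is a unique solution, because $z\mapsto z+\frac\eta2K_{tt}z^{p-1}$ is an increasing bijection of $\Real$.
\item \emph{Gate.} Let $q_t=\Pr[D_t(Y)>\lambda+3\zeta]$. Independent copies $Y'$ of $Y$ provide coins $\mathbf 1\{D_t(Y')>\lambda+3\zeta\}$ with bias $q_t$. Apply Lemma~\ref{lem:gate} to these coins, using the same copies for every $t$. This gives variables $G_t$, jointly independent of $Z$, with
\[
\E G_t=\psi(q_t),\qquad \E\,|G_t-\psi(q_t)|^{2p}\le\zeta^{2p}.
\]
Put $O_t(s,a)=G_tZ_t$.
\end{enumerate}
After doing this for every action $a$, set $X^{i+1}_t(s)=O_t(s,\pi_t(s))/\theta$. We denote the means by
\[
e^i_t(s)=\E X^i_t(s),\quad z^i_t(s,a)=\E Z_t,\quad w^i_t(s,a)=\E W_t,\quad \nu^i_t(s,a)=1-\psi(q_t),
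\]
and put $\nu^i_0=0$.
\end{defn}

We call $e^i_t$ a \emph{residual}, $w^i_t$ a \emph{base feature}, and $\nu^i_t$ an \emph{alarm}. Note that $e^0_t=v_{\pi_t}$, and that $\nu^i_t\in[0,1]$ is nondecreasing in $t$. Every object with index $t$ depends only on $\pi_1,\dots,\pi_t$ and the blocks $K^i_{\le t}$. Appending a policy therefore leaves the earlier functions unchanged.

Step 2 is online gradient descent with implicit updates on the loss $z^p$, with kernel $K$. The next lemma is the usual regret argument for such methods \citep{CesaBianchi1996,Kulis2010}.

\begin{lem}\label{lem:regret}
For every realization of $Y$, we have $\|Z\|\le\|Y\|$ and $\|Z_{\le t}\|\le D_t(Y)+\zeta$ for all $t$.
\end{lem}
\begin{proof}
Fix $y'\in\mathcal E_t$, and let $Q=W_{\le t}\tr K_{\le t}W_{\le t}\ge0$. By \eqref{eq:predict}, $\sum_{j\le t}W_j(Y_j-Z_j)=\eta Q/2$. Convexity of $z^p$ gives
\[
\sum_{j\le t}\bigl(Z_j^p-(Y_j-y'_j)^p\bigr)
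\le p\sum_{j\le t}W_j(Z_j-Y_j+y'_j)
=p\Bigl(W_{\le t}\tr y'-\frac{\eta Q}2\Bigr).
\]
The choice $y'=0$ proves the first claim. In general the right side is at most $p(\sqrt{CQ}-\eta Q/2)\le pC/(2\eta)$, which is at most $T\zeta^p$ by \eqref{eq:parameters}. Thus $\|Z_{\le t}\|^p\le D_t(Y)^p+\zeta^p$.
\end{proof}

Each level of the construction divides by $\theta<1$. The following proposition shows that the residuals nevertheless remain bounded.

\begin{prop}\label{prop:moments}
The following hold at every level, state and action.
\begin{enumerate}
\item[(i)] $\|X^i(s)\|_*\le1$ and $\|Z\|_*\le1$. Moreover, $\|Y-\E Y\|_*\le\zeta$.
\item[(ii)] Each of $X^i_t(s)$, $W_t$ and $1-G_t$ has second moment at most $T^2A^{10k}$.
\item[(iii)] One draw of these vectors takes $b^{O(k)}$ simulator calls in expectation.
\end{enumerate}
\end{prop}
\begin{proof}
(i) The coordinates of $X^0$ lie in $[0,1]$. Suppose that $\|X^i(s')\|_*\le1$ for all $s'$. Then $\|Z\|_*\le\|Y\|_*\le1$ by Lemma~\ref{lem:regret}. Let $y=\E Y$. Lemma~\ref{lem:average}(i), applied to each coordinate, gives $\|Y-y\|_*\le\zeta$, and hence
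\begin{equation}\label{eq:markov}
\Pr[\|Y-y\|>3\zeta]\le1/3 .
\end{equation}
Let $t_0$ be the largest index with $D_{t_0}(y)\le\lambda+6\zeta$, or $0$ if there is none. For $t>t_0$, \eqref{eq:markov} gives $q_t\ge2/3$, so $\psi(q_t)=0$. Write $O_t=\psi(q_t)Z_t+(G_t-\psi(q_t))Z_t$. The independence of $G$ and $Z$, Lemma~\ref{lem:regret}, and the Lipschitz property of $D_{t_0}$ give
\[
\|O(s,a)\|_*\le\|Z_{\le t_0}\|_*+\zeta\|Z\|_*
\le(\lambda+6\zeta)+\|Y-y\|_*+\zeta+\zeta\le\lambda+9\zeta=\theta^2 .
\]
Each coordinate of $\theta X^{i+1}(s)$ is the same coordinate of one of the vectors $O(s,a)$. Therefore
\begin{equation}\label{eq:select}
\|X^{i+1}(s)\|^p\le\theta^{-p}\sum_{a}\|O(s,a)\|^p ,
\end{equation}
and $\|X^{i+1}(s)\|_*^p\le A\theta^p\le1$.

(ii) By the Cauchy--Schwarz inequality, $\E[G_t^pG_j^p]\le(1+\zeta)^{2p}\le\theta^{-2p}\le A^4$. Expanding $\|O\|^{2p}$ as a double sum gives
\[
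\E\|O\|^{2p}\le A^4\,\E\|Z\|^{2p}\le A^4\,\E\|Y\|^{2p}\le A^4\max_{s'}\E\|X^i(s')\|^{2p}.
\]
Squaring \eqref{eq:select} contributes a further factor $\theta^{-2p}A^2\le A^6$. By induction, $\E\|X^i(s)\|^{2p}\le A^{10i}$. Thus each $X^i_t$ and $Z_t$ has $2p$-th moment at most $T^2A^{10k}$, which also bounds the second moments of $X^i_t$ and $W_t=Z_t^{p-1}$. Finally, $\E(1-G_t)^2\le4$.

(iii) A draw of $X^0$ takes at most $TH$ calls in expectation. A draw of $X^{i+1}$ uses $A\cdot O(p/\zeta^2)\cdot O(p^2/\zeta^2)=b^{O(1)}$ transitions and draws of $X^i$ in expectation. Their number is chosen independently of their outcomes, so the expected costs multiply.
\end{proof}

Inequality \eqref{eq:select} explains the exponent $p$. Different policies choose different actions, which can inflate the norm by $A^{1/p}$. With $p=2$ the argument would require $\lambda<A^{-1/2}$.

The gate enforces the bound by suppressing residuals that are too large. When $K^i$ dominates the Gram matrix of the residuals, it introduces no bias at regular pairs.

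\begin{lem}\label{lem:alarm}
Suppose that $K^i\succeq\sum_s\mu(s)\,e^i(s)e^i(s)\tr$. Then $\nu^i_t(s,a)=0$ for every regular pair $(s,a)$ and every $t$.
\end{lem}
\begin{proof}
Let $S=\min\{P(s,a,\cdot),C\mu\}$ and $y'=\sum_{s'}S(s')e^i(s')$. For every vector $c$, the Cauchy--Schwarz inequality gives
\[
(c\tr y')^2\le\sum_{s'}S(s')\bigl(c\tr e^i(s')\bigr)^2\le C\,c\tr K^ic ,
\]
so $y'_{\le t}\in\mathcal E_t$. The nonnegative measure $P(s,a,\cdot)-S$ has mass at most $\lambda$, and $\|e^i(s')\|\le1$ for all $s'$. Hence $D_t(\E Y)\le\|\E Y-y'\|\le\lambda$. By \eqref{eq:markov}, $q_t\le1/3$, and so $\psi(q_t)=1$.
\end{proof}

\section{Approximation Error Bounds}\label{sec:error}

We now show that, in any sequence of $T$ policies, a typical value function is approximated by features built from the earlier policies. The only exception occurs at states that lead to an alarm which has already been raised.

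Define the features available to a policy $\pi$ at time $t$, and the total alarm, by
\[
\feats_t(\pi)=\Bigl\{P_\pi^l\,g|_\pi:\ 0\le l<k,\ \ g\in\{r\}\cup\{w^i_j:i<k,\ j<t\}\Bigr\},\qquad
\bar\nu_t=\sum_{i<k}\nu^i_t .
\]
These features span a block Krylov space. Krylov bases generated by the reward were used for value function approximation by \citet{Petrik2007}.

\begin{thm}\label{thm:approx}
Consider any MDP, any policies $\pi_1,\dots,\pi_T$ and any admissible $K^0,\dots,K^{k-1}$. For each $t$ there are a function $E_t\ge0$ and a linear combination $f_t$ of $\feats_t(\pi_t)$, with coefficients of $L_1$ norm at most $B=4kT^2$, such that
\[
|v_{\pi_t}-f_t|\le E_t+\sqrt T\sum_{l<k}P_{\pi_t}^l\,\bar\nu_{t-1}|_{\pi_t}
\qquad\text{and}\qquad
\frac1T\sum_{t=1}^TE_t\le2\theta^k .
\]
Both inequalities hold at every state.
\end{thm}
\begin{proof}
Fix $t$ and write $\pi=\pi_t$. Define functions on state--action pairs by
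\[
g^i=\eta\sum_{j<t}K^i_{tj}w^i_j,\qquad
\xi^i=\frac\eta2K^i_{tt}w^i_t+\nu^i_tz^i_t .
\]
The independence of $G$ and $Z$ gives $\theta e^{i+1}_t=\bigl((1-\nu^i_t)z^i_t\bigr)|_\pi$. Taking expectations in \eqref{eq:predict} therefore yields
\[
P_\pi e^i_t=\theta e^{i+1}_t+(g^i+\xi^i)|_\pi .
\]
Since $e^0_t=v_\pi$, induction gives
\[
P_\pi^kv_\pi=\theta^ke^k_t+\sum_{i<k}\theta^iP_\pi^{k-1-i}(g^i+\xi^i)|_\pi .
\]
We also have $v_\pi=(1-\gamma)\sum_{l<k}\gamma^lP_\pi^lr|_\pi+\gamma^kP_\pi^kv_\pi$. Accordingly, let
\[
f_t=(1-\gamma)\sum_{l<k}\gamma^lP_\pi^lr|_\pi+\gamma^k\sum_{i<k}\theta^iP_\pi^{k-1-i}g^i|_\pi .
\]
Admissibility implies $|K^i_{tj}|\le3\sqrt T$, so the coefficients have $L_1$ norm at most $1+3kT^{3/2}\le B$.

By Proposition~\ref{prop:moments}(i), $|z^i_t|\le T^{1/p}\le\sqrt T$. Hence $|\xi^i|\le R^i_t+\sqrt T\,\nu^i_{t-1}$, where
\[
R^i_t=\tfrac32T^{-1/4}|w^i_t|+\sqrt T\,(\nu^i_t-\nu^i_{t-1})\ge0 .
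\]
The first inequality of the theorem follows with
\[
E_t=\theta^k|e^k_t|+\sum_{i<k}P_{\pi_t}^{k-1-i}R^i_t|_{\pi_t}.
\]

It remains to average over $t$. Proposition~\ref{prop:moments}(i) and H\"older's inequality give $\frac1T\sum_t|e^k_t|\le1$ and $\frac1T\sum_t|w^i_t|\le1$. The increments of the alarm sum to at most $1$. Thus $\frac1T\sum_tR^i_t\le3T^{-1/4}$ at every pair. To remove the dependence on the policy, use
\[
P_{\pi_t}^lR^i_t|_{\pi_t}\le\Bigl(\sum_aP_a\Bigr)^l\sum_aR^i_t(\cdot,a).
\]
The matrix on the right does not depend on $t$ and has row sums $A^l$. Consequently $\frac1T\sum_tE_t\le\theta^k+3kA^kT^{-1/4}\le2\theta^k$.
\end{proof}

Because the bound holds for every sequence, the policies may be chosen adaptively. Because it holds at every state, it applies directly to a fixed sample of states.

\section{Sampled Robust Bounds}\label{sec:sampled}

This section combines the features with a sampled superset of occupancy frequencies. As in DRADP, the superset is defined by flow constraints and a bound on the density. We add one constraint that keeps the frequencies away from the alarms.

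Let $\tau=\eps/(240BCH)$. Draw states $s_1,\dots,s_N$ independently from $\mu$, where $N$ is a sufficiently large constant multiple of $C^2T^3\tau^{-2}\log(T|\Pi|/\delta)$. For $u\in\Real^N$ and $f\in\Real^\states$, write $\langle u,f\rangle=\sum_nu_nf(s_n)$. Let
\[
\chi^\pi_t=\sum_{l=0}^kP_\pi^l\,\bar\nu_{t-1}|_\pi .
\]

\begin{defn}\label{def:superset}
The set $\tilde U_t(\pi)$ consists of all $u\in[0,C/N]^N$ that satisfy
\begin{align}
\bigl|\langle u,f-\gamma P_\pi f\rangle-(1-\gamma)\alpha\tr f\bigr|&\le4C\tau\qquad\text{for all }f\in\feats_t(\pi),\label{eq:flow}\\
\langle u,\chi^\pi_t\rangle+(1-\gamma)\alpha\tr\chi^\pi_t&\le2C\tau.\label{eq:quiet}
\end{align}
In these constraints, $f(s_n)$, $(P_\pi f)(s_n)$, $\alpha\tr f$, $\chi^\pi_t(s_n)$ and $\alpha\tr\chi^\pi_t$ are replaced by estimates of accuracy $\tau$. When the set is nonempty, $\rho^-_t(\pi)$ and $\rho^+_t(\pi)$ denote the minimum and maximum of $\langle u,r|_\pi\rangle$ over it.
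\end{defn}

The estimates are obtained for all policies together from trajectory trees \citep{Kearns1999} of depth $k$. The root of a tree is $s_n$ or a fresh draw from $\alpha$, and each node above depth $k$ has one sampled child per action. At each node and action we record the reward and draw $W$ and $1-G$ for every level $i$. Following $\pi$ for $l$ steps gives an unbiased sample of $P_\pi^lg|_\pi$ at the root, where $g$ is the reward, a base feature or an alarm. Independent trees are combined by the median of means.

The method runs for at most $T$ rounds. In the manner of elimination methods such as that of \citet{Jiang2017}, a round either terminates or learns from a policy that is evaluated poorly. Round $t$ proceeds as follows.
\begin{enumerate}
\item Construct $\tilde U_t(\pi)$ for all $\pi\in\Pi$, using fresh trees. In this round, ignore the policies whose set is empty. If all sets are empty, abort.
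\item If some policy has $\rho^+_t(\pi)-\rho^-_t(\pi)>\eps/4$, call it $\pi_t$ and go to Step 4.
\item Otherwise, let $\pi_t$ maximize the robust bound $\rho^-_t$. Estimate $\rho(\pi_t)$ to accuracy $\eps/8$ by rollouts. If the estimate is at least $\rho^-_t(\pi_t)-\eps/4$, return $\pi_t$ and $\rho^-_t$.
\item For $i=0,\dots,k-1$ in turn, estimate $\sum_s\mu(s)e^i_t(s)e^i_j(s)$ for all $j\le t$ to accuracy $1/T$. Append these numbers as row and column $t$ of $K^i$, adding $1$ to the diagonal entry. Abort if $K^i$ is not admissible.
\end{enumerate}
An unbiased sample for Step 4 is the product of coordinates $t$ and $j$ of two independent draws of $X^i(s)$, at a fresh state $s$ drawn from $\mu$. This requires only $K^0,\dots,K^{i-1}$, which have already been extended. If the method aborts or exhausts its rounds, it returns an arbitrary policy in $\Pi$.

The following theorem is our main result.

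\begin{thm}\label{thm:main}
Let $C\ge1$, $\lambda\in[1/A,1)$ and $\eps,\delta\in(0,1/2]$. For every MDP, every distribution $\mu$ and every finite class $\Pi$, the output $(\hat\pi,\rho^-)$ of the method satisfies, with probability at least $1-\delta$,
\[
\rho(\hat\pi)\ge\rho(\pi)-\eps\quad\text{and}\quad|\rho^-(\pi)-\rho(\pi)|\le\eps/2
\qquad\text{for all $(C,\lambda)$-regular }\pi\in\Pi .
\]
For an absolute constant $c$, the expected number of simulator calls is at most
\[
\Bigl(\frac{CAH}{\eps}\Bigr)^{c\,\frac{\log(A/(1-\lambda))}{\log(1/\lambda)}}\log^2\frac{|\Pi|}{\delta}.
\]
\end{thm}
\begin{proof}
\emph{Estimates and cost.} Let $L=\log(|\Pi|/\delta)$, so that $N=b^{O(k)}L$. The method estimates $b^{O(k)}N|\Pi|$ quantities. Each is determined before the samples used to estimate it are drawn. By Proposition~\ref{prop:moments}(ii), those samples have second moment $b^{O(k)}$, and the required accuracy is $b^{-O(k)}$. By Lemma~\ref{lem:average}(ii) and a union bound, $b^{O(k)}L$ samples per quantity make all estimates accurate with probability at least $1-\delta/2$.

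The trees are shared by all policies. Each has $O(A^k)$ nodes and costs $b^{O(k)}$ calls in expectation, by Proposition~\ref{prop:moments}(iii). Summing over the $N+1$ kinds of root and the $T$ rounds gives $b^{O(k)}L^2$ calls, which also covers Steps 3 and 4. Since $k=O(\log(CAH/\eps)/\log(1/\lambda))$, this is the stated bound.

When the estimates are accurate, the error in each estimated Gram matrix has operator norm at most $1$. Hence $K^i$ dominates the true Gram matrix, and its diagonal is at most $T^{2/p}+2\le3\sqrt T$. Step 4 then never aborts, and Lemma~\ref{lem:alarm} applies.

\emph{Regular policies remain feasible.} For a regular $\pi$, let $u^\pi_n=d_\pi(s_n)/(N\mu(s_n))\in[0,C/N]$. We claim that, with probability at least $1-\delta/2$, the exact values satisfy
\begin{equation}\label{eq:sample}
|\langle u^\pi,r|_\pi\rangle-\rho(\pi)|\le\tau,\qquad
|\langle u^\pi,f-\gamma P_\pi f\rangle-(1-\gamma)\alpha\tr f|\le\tau
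\end{equation}
for all regular $\pi\in\Pi$, all rounds $t$ and all $f\in\feats_t(\pi)$.

To see this, fix the random numbers that the method and the simulator use in Step 4. They are independent of $s_1,\dots,s_N$. The set $\feats_t(\pi)$ is then determined by $(\pi_1,\dots,\pi_{t-1},\pi)$. There are at most $T|\Pi|^T$ such tuples, and we may ignore those that cause an abort in Step 4. Each tuple gives at most $k(1+kT)$ features, and each feature is bounded by $T$ because $\frac1T\sum_j|w^i_j|\le1$. By \eqref{eq:basic}, each difference in \eqref{eq:sample} is the deviation from its mean of an average of $N$ independent terms bounded by $2CT$. Hoeffding's inequality and a union bound prove the claim.

From now on, assume \eqref{eq:sample} and that all estimates are accurate. For any $u\in[0,C/N]^N$, passing between exact and estimated values changes the left side of \eqref{eq:flow} by at most $3C\tau$, and that of \eqref{eq:quiet} by at most $2C\tau$. Thus $u^\pi$ satisfies \eqref{eq:flow}. The support of $d_\pi$ contains that of $\alpha$ and is closed under $P_\pi$, so Lemma~\ref{lem:alarm} shows that $\chi^\pi_t$ vanishes on it. Thus $u^\pi$ also satisfies \eqref{eq:quiet}, and $u^\pi\in\tilde U_t(\pi)$ in every round. In particular, Step 1 aborts only if $\Pi$ has no regular policy, in which case there is nothing to prove.

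\emph{The method terminates.} Suppose that it completes all $T$ rounds. Take $f_t$ and $E_t$ from Theorem~\ref{thm:approx}. Fix $t$, write $\pi=\pi_t$ and $\Delta=v_\pi-f_t$, and let $u\in\tilde U_t(\pi)$. The Bellman equation gives
\[
(1-\gamma)\bigl(\langle u,r|_\pi\rangle-\rho(\pi)\bigr)
=\bigl[\langle u,f_t-\gamma P_\pi f_t\rangle-(1-\gamma)\alpha\tr f_t\bigr]
+\bigl[\langle u,\Delta-\gamma P_\pi\Delta\rangle-(1-\gamma)\alpha\tr\Delta\bigr].
\]
By \eqref{eq:flow}, the first bracket is at most $7BC\tau$ in absolute value. Theorem~\ref{thm:approx} gives $|\Delta|\le E_t+\sqrt T\chi^\pi_t$ and $P_\pi|\Delta|\le P_\pi E_t+\sqrt T\chi^\pi_t$. By \eqref{eq:quiet}, the second bracket is at most $8\sqrt TC\tau+\beta_t$ in absolute value, where
\[
\beta_t=\frac CN\sum_{n=1}^N\Bigl(E_t+\sum_aP_aE_t\Bigr)(s_n)+\alpha\tr E_t .
\]
The number $\beta_t$ does not depend on $u$, and $\frac1T\sum_t\beta_t\le2\theta^k(C+CA+1)\le4CA\theta^k$. There is therefore a round $t$ in which every $u\in\tilde U_t(\pi_t)$ satisfies
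\[
|\langle u,r|_{\pi_t}\rangle-\rho(\pi_t)|\le H\bigl(15BC\tau+4CA\theta^k\bigr)\le\eps/8 .
\]
In that round $\pi_t$ cannot have been selected in Step 2, and it passes the test in Step 3. This is a contradiction.

\emph{The output is correct.} When the method returns in Step 3, every interval $[\rho^-_t(\pi),\rho^+_t(\pi)]$ has length at most $\eps/4$. For a regular $\pi$, feasibility of $u^\pi$ and \eqref{eq:sample} give $|\rho^-_t(\pi)-\rho(\pi)|\le\eps/4+\tau\le\eps/2$. Finally,
\[
\rho(\pi_t)\ge\rho^-_t(\pi_t)-3\eps/8\ge\rho^-_t(\pi)-3\eps/8\ge\rho(\pi)-\eps .\qedhere
\]
\end{proof}

The returned policy need not be regular, and the method is not told which policies are. The robust bound may be wrong for an irregular policy, which is why Step 3 checks it by simulation.

Two special cases connect Definition~\ref{def:regular} to more familiar quantities.

\begin{cor}\label{cor:special}
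With probability at least $1-\delta$, one can match to within $\eps$ every $\pi\in\Pi$ such that:
\begin{enumerate}
\item[(i)] $P(s,\pi(s),\cdot)\le C\mu$ at the states that $\pi$ visits, using $(CAH/\eps)^{O(1)}\log^2(|\Pi|/\delta)$ expected calls;
\item[(ii)] $d_\pi\le C\mu$ and $\mathrm{KL}(P(s,\pi(s),\cdot)\,\|\,\mu)\le I$ at the states that $\pi$ visits, using $(e^ICAH/\eps)^{O(\log A)}\log^2(|\Pi|/\delta)$ expected calls.
\end{enumerate}
\end{cor}
\begin{proof}
(i) We have $d_\pi\le(1-\gamma)\alpha+\gamma C\mu$. Hence $\pi$ is $(2C,1/A)$-regular for the sampling distribution $(\alpha+\mu)/2$. At $\lambda=1/A$, the exponent in Theorem~\ref{thm:main} is at most $2c$.

(ii) Let $\ell=\ln(P(s,\pi(s),s')/\mu(s'))$, with $s'$ drawn from $P(s,\pi(s),\cdot)$. Then $\E[-\ell]_+\le\E e^{-\ell}\le1$, so $\E[\ell]_+\le I+1$ and $\Pr[\ell>2I+2]\le1/2$. Thus $\pi$ is $(\max\{C,e^{2I+2}\},1/2)$-regular.
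\end{proof}

Under the concentration assumption of \citet{Petrik2012}, part (i) applies to all policies. The policy loss is then within $\eps$ of the smallest loss in $\Pi$, with no term for value function approximation. In part (ii), reducing to a concentration coefficient by discarding a mass $\eps/H$ of each transition can require a coefficient as large as $\exp(\Omega(IH/\eps))$.

\section{Lower Bounds}\label{sec:lower}

This section shows that the exponent in Theorem~\ref{thm:main} must depend on $A$ and $\lambda$, and that the theorem fails for the multi-step form of Doeblin's condition. We say that a method \emph{succeeds} on a family of MDPs if, on each member, it returns a policy in $\Pi$ that is within $\eps$ of the best one with probability at least $1/2$.

\begin{thm}\label{thm:lower}
Let $h\ge1$ be an integer, $H=h+2$ and $C=3(h+3)$. There are families of MDPs, each with a common class $\Pi$ satisfying $\log|\Pi|=O(h\log A)$, with the following properties.
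\begin{enumerate}
\item[(i)] For any given $A\ge2$ and $\lambda\in(0,1)$, every policy in $\Pi$ is $(C,\lambda)$-regular. A method that succeeds with $\eps=\lambda^h/6$ makes, on some member, at least
\[
\frac{A^h}{80}=\frac1{80}\Bigl(\frac1{6\eps}\Bigr)^{\log A/\log(1/\lambda)}
\]
calls in expectation.
\item[(ii)] For $A=3$, all policies $\pi,\pi'$, whether in $\Pi$ or not, satisfy $d_\pi\le C\mu$ and $(P_\pi P_{\pi'})(s,\cdot)\le C\mu$ for all $s$. A method that succeeds with $\eps=1/6$ makes, on some member, at least $(3/2)^h/80$ calls in expectation.
\end{enumerate}
\end{thm}
\begin{proof}
We use one construction with an additional parameter $\kappa$. For (i), take $\kappa=0$. For (ii), take $\kappa=1/2$ and $\lambda=1$. Let $\omega=1/A+(1-1/A)\kappa$, which equals $1/A$ and $2/3$ respectively, and let $M=\lceil10Ah^2\omega^{-4h}\rceil$. We prove a lower bound of $\omega^{-h}/80$.

\emph{Construction.} There are layers $0,\dots,h$ and two absorbing states. One absorbing state has reward $1$, and all other rewards are $0$. A state in layer $l<h$ consists of a vector $y\in\actions^M$ and a name from a large finite set. The name determines a hidden vector $\sigma\in\{\pm1\}^M$ through a map, specific to the layer, whose preimages all have the same size. A state in layer $h$ is a visible vector $\sigma$. The class $\Pi$ has $M$ policies. Policy $j$ takes action $y_j$ in layers $l<h$. In layer $h$ it takes action $1$ if $\sigma_j=1$ and action $2$ otherwise. From layer $h$, action $1$ leads to the rewarding absorbing state, and all other actions lead to the other one.

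From a layer $l<h$, action $a$ leads to layer $l+1$ with new signs $\sigma'$. With probability $1-\lambda$, the vector $\sigma'$ is uniform. Otherwise, its coordinates are generated independently:
\begin{itemize}
\item if $y_j=a$, then $\sigma'_j=\sigma_j$;
\item if $y_j\ne a$, a coin of bias $\kappa$ is tossed; on heads $\sigma'_j=-\sigma_j$, and on tails $\sigma'_j$ is uniform.
\end{itemize}
When $l+1<h$, the new vector $y'$ is uniform and the new name is uniform among those with signs $\sigma'$. The distribution $\mu$ gives mass $1/(h+3)$ to each layer and each absorbing state, and is uniform within layers. The distribution $\alpha$ is uniform on layer $0$, conditioned on $\sigma_J=1$. The family is indexed by $J\in\{1,\dots,M\}$ and the naming maps.

\emph{Properties.} Policy $j$ has return $\gamma^{h+1}(1+\lambda^h\mathbf 1\{j=J\})/2$. Since $\gamma^{h+1}>1/e$, a successful method must return $J$.

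For fixed $y$ and $a$, the transition of $\sigma$ is doubly stochastic. In layers below $h$, policies in $\Pi$ depend only on $y$, which is independent of $\sigma$. Their distribution in each layer therefore remains at most twice the uniform one, so $d_\pi\le C\mu$. Every transition into a layer is uniform with probability $1-\lambda$, and every transition into an absorbing state is bounded by $C\mu$. This proves regularity in (i).

In (ii), fix an action and let $y$ be uniform and independent of $\sigma$. The new signs are independent, and each equals the old sign with probability $\frac13+\frac23\cdot\frac14=\frac12$. The next state is thus uniform in its layer. Summing over the three actions, its distribution under any policy is at most three times the uniform one. The vector $y$ is uniform and independent of $\sigma$ both initially and after any transition. This proves the two bounds in (ii).

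\emph{Reduction to a null model.} Suppose that a method succeeds with fewer than $\omega^{-h}/80$ expected calls on every member. Stopped after $Q=\lfloor\omega^{-h}/20\rfloor$ calls, it still returns $J$ with probability at least $1/4$. Choose $J$ and the naming maps uniformly at random. As the number of names grows, the probability of a repeated name tends to zero. Without repetitions, the names carry no information about the signs, by symmetry. At a cost of $1/20$ in probability, we may therefore assume that signs are observed only in layer $h$.

The calls form a forest. Let the null model be the one in which $\alpha$ is not conditioned on any sign. For a coordinate $j$, call an edge \emph{open} if its action equals $y_j$ at its upper endpoint, or if its coin for coordinate $j$ is heads. Let $\Omega_j$ be the event that an open path joins a root drawn from $\alpha$ to layer $h$. Couple the null model and the model $J=j$ by sharing all randomness except $\sigma_j$ at these roots. The observations agree until $\Omega_j$ occurs. This is the percolation coupling familiar from broadcasting on trees \citep{Evans2000}. It bounds the success probability by
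\begin{equation}\label{eq:success}
\frac1{20}+\frac1M+\frac1M\sum_j\Pr[\Omega_j],
\end{equation}
where probabilities from here on refer to the null model.

\emph{Open paths are rare.} Give an edge weight $1$ if its action equals $y_j$, and weight $\kappa$ otherwise. For a node $x$ in a tree rooted at a draw from $\alpha$, let $V_j(x)$ be the product of the weights above it. Let $F_x$ be the event that $x$ is eventually joined to layer $h$ by an open downward path; this always holds when $x$ is in layer $h$.

Changing the coordinate-$j$ coin on the edge into $x$ changes no observation until $F_x$ occurs. Hence $F_x$ does not depend on that coin. Indexing nodes by the call that creates them, and writing $x^-$ for the parent of $x$, we obtain for $1\le l\le h$
\[
\E\sum_{x\text{ in layer }l-1}V_j(x)\mathbf 1_{F_x}
\le\E\sum_{x\text{ in layer }l}V_j(x^-)\,\mathbf 1\{\text{edge into $x$ is open}\}\,\mathbf 1_{F_x}
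=\E\sum_{x\text{ in layer }l}V_j(x)\mathbf 1_{F_x}.
\]
It follows that $\Pr[\Omega_j]\le\E\sum_{x\text{ in layer }h}V_j(x)$.

Let $\bar V(x)=\frac1M\sum_jV_j(x)$. The weights of a node are fixed before its vector $y$ is drawn. By Hoeffding's inequality, for any fixed action, a child reached by that action has average weight at most $\omega\bar V(x)+\omega^h/h$, except with probability $\exp(-2M\omega^{2h}/h^2)\le h^2\omega^{-2h}/(2M)$. A union bound over $Q$ nodes and $A$ actions gives a failure probability of at most $\omega^h/400$. Outside this event, $\bar V\le2\omega^h$ throughout layer $h$. Therefore
\[
\frac1M\sum_j\Pr[\Omega_j]\le Q\Bigl(2\omega^h+\frac{\omega^h}{400}\Bigr)<0.11 .
\]
Since $M\ge20$, the bound \eqref{eq:success} is less than $1/4$, a contradiction.
\end{proof}

For fixed $A$ and $\lambda$, the parameters $C$, $H$ and $\log|\Pi|$ in part (i) are logarithmic in $1/\eps$. When $1/A\le\lambda\le1-1/A$ we have $A/(1-\lambda)\le A^2$, so the exponents in Theorems~\ref{thm:main} and~\ref{thm:lower} agree up to an absolute constant.

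The construction also shows why the features must depend on the policy. In layer $h-1$, the value of policy $j$ is $\gamma^2(1+\lambda\sigma_j)/2$. After centering, these $M$ functions are mutually orthogonal, and $M$ can be increased at will without affecting $C$ or $\lambda$. No small common set of features approximates all of them.

\section{Conclusion}

With a simulator, the superset of occupancy frequencies used by DRADP can be tightened until it determines the return of every regular policy in a class. A covered policy can then be matched at polynomial cost as soon as a fixed fraction of each of its transitions is smooth, for a fixed number of actions and whatever the rest of the MDP does. Smoothness after two steps is not enough.

Several questions remain. As $\lambda$ approaches $1$ with $A$ fixed, our upper and lower exponents differ by a factor of order $\log(1/(1-\lambda))$. We have not optimized the absolute constant in the exponent, and it is large. It is also open whether the search over $\Pi$ can be made computationally efficient for natural policy classes.

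\appendix
\section{Basic Properties of Estimators}

The first lemma collects two standard facts.

\begin{lem}\label{lem:average}
Let $X_1,X_2,\dots$ be independent copies of a real random variable $X$.
\begin{enumerate}
\item[(i)] For $q\ge2$, we have $\bigl\|\frac1n\sum_{l\le n}X_l-\E X\bigr\|_{L_q}\le2\sqrt{q/n}\,\|X\|_{L_q}$.
\item[(ii)] If $\E X^2\le V$, a median of means estimates $\E X$ to accuracy $\tau$, with failure probability at most $\delta'\le1/2$, from $O((1+V/\tau^2)\log(1/\delta'))$ copies.
\end{enumerate}
\end{lem}
\begin{proof}
For (i), symmetrization, Khintchine's inequality and the triangle inequality in $L_{q/2}$ give
\[
\Bigl\|\sum_l(X_l-\E X)\Bigr\|_{L_q}\le2\sqrt q\,\Bigl\|\sum_lX_l^2\Bigr\|_{L_{q/2}}^{1/2}\le2\sqrt{qn}\,\|X\|_{L_q}.
\]
For (ii), an average of $\lceil4V/\tau^2\rceil$ copies is accurate with probability at least $3/4$, by Chebyshev's inequality. Hoeffding's inequality bounds the probability that at least half of $O(\log(1/\delta'))$ such averages are inaccurate.
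\end{proof}

The second lemma supplies the gate. It is a signed variant of a Bernoulli factory for smooth functions \citep{Keane1994,Holtz2011}, and we prove it with the Poisson estimator \citep[see][]{Beskos2006}. The number of coins is chosen in advance, which lets all coordinates in Definition~\ref{def:samplers} share the same samples.

\begin{lem}\label{lem:gate}
Let $p\ge1$ and $\zeta\in(0,1)$. There is a procedure that tosses independent coins of unknown bias $q\in[0,1]$ and returns a real number $G$ with $\E G=\psi(q)$ and $\E|G-\psi(q)|^{2p}\le\zeta^{2p}$. The number of tosses is drawn independently of $q$ and of the coins, and has mean $O(p^2/\zeta^2)$.
\end{lem}
\begin{proof}
The even $2$-periodic extension of $\psi$ is smooth. It therefore has a cosine series $\psi(q)=\sum_{n\ge0}c_n\cos(\omega_nq)$ with $\sum_n|c_n|(1+\omega_n^2)<\infty$. Let $\bar c=\sum_n|c_n|$. Draw $n$ with probability $|c_n|/\bar c$, and draw $J$ from the Poisson distribution with mean $\Lambda=2p(1+\omega_n^2)$. Toss coins $x_1,\dots,x_J\in\{0,1\}$, and form the complex number
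\[
\Xi=\prod_{l=1}^J\bigl(1+\mathrm i\,\omega_nx_l/\Lambda\bigr).
\]
The Poisson generating function gives $\E[\Xi\mid n]=e^{\mathrm i\omega_nq}$. Since $p\omega_n^2/\Lambda^2\le1$, it also gives
\[
\E\bigl[|\Xi|^{2p}\mid n\bigr]\le\exp\Bigl(\Lambda\bigl((1+\omega_n^2/\Lambda^2)^p-1\bigr)\Bigr)\le\exp(2p\omega_n^2/\Lambda)\le e .
\]
Thus $\bar c\operatorname{sign}(c_n)\operatorname{Re}\Xi$ has mean $\psi(q)$ and $L_{2p}$ norm at most $2\bar c$, and it uses $O(p)$ tosses in expectation. Let $G$ be the average of $\lceil32\bar c^2p/\zeta^2\rceil$ independent copies, and apply Lemma~\ref{lem:average}(i) with exponent $2p$.
\end{proof}

\end{document}
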